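\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1: }}
  {\qquad\rule{2mm}{2mm}\par\medskip}

\newcommand{\complex}{{\mathbb C}}
\newcommand{\identity}{{\mathbb I}}
\newcommand{\id}{{\mathrm{id}}}
\newcommand{\expct}{\mathop{\mathbb E}\nolimits}
\newcommand{\trace}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\density}[1]{\ketbra{#1}{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\transp}{{\mathsf T}}

\begin{document}

\title{\bf Polynomial-Time Approximate Encryption of Quantum States
at the Optimal Key Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a polynomial-time scheme that encrypts $n$
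qubits, not entangled with the eavesdropper, to within any error
$\epsilon \geq 2^{-n}$ in trace norm using
$n + (1+o(1))\log(1/\epsilon) + O(1)$ bits of classical key. Decryption
is exact. The scheme applies a unitary operation to the message along
with $O(\log(n/\epsilon)\log n)$ completely mixed ancillary qubits. The
best previous bound for efficient schemes, which goes back to Ambainis
and Smith, is $n + 2\log(1/\epsilon)$ bits. At error $2^{-n/2}$, for
example, the key length drops from $2n$ to $3n/2 + o(n)$.

The construction arranges that what leaks is essentially a small multiple
of a channel applied to the \emph{transpose} of the message. We verify
that the coefficient of $\log(1/\epsilon)$ cannot be lowered further by
any one-way scheme with exact decryption, whatever its running time or
ancilla. We also extend the scheme to eavesdroppers who share a bounded
amount of entanglement with the message.
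\end{abstract}

\section{Introduction}
\label{sec-intro}

A one-way scheme for encrypting $n$ qubits with a classical key is a
probability distribution $\{p_k, E_k\}$ over quantum operations, each of
which is undone by some quantum operation. Alice applies $E_k$ to her
message, and Bob, who knows $k$, inverts it. An eavesdropper sees the
state $R(\rho) = \sum_k p_k E_k(\rho)$. We say that the scheme has
\emph{error} $\epsilon$ if there is a fixed state $\sigma$ such that
\begin{equation}
\label{eqn-security}
\norm{R(\rho) - \sigma}_1 \;\leq\; \epsilon
\qquad \text{for every $n$-qubit state } \rho .
\end{equation}
This is the usual notion of approximate encryption. It protects messages
that are not entangled with the eavesdropper. The key length is the
logarithm of the number of keys. Logarithms are to base two, and we write
$\epsilon = 2^{-s}$.

Nayak and Sen~\cite{NayakS07} showed that every $E_k$ consists of
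attaching an ancilla, possibly mixed, and applying a unitary operation.
They concluded that the $2n$ bits used by the quantum one-time
pad~\cite{AmbainisMTW00,BoykinR03} are necessary for error zero, even if
the ancilla depends on the key. So for perfect encryption, the freedom to
attach a mixed ancilla saves no key. Here we show that for approximate
encryption it leads to efficient schemes in which each further bit of
security costs only about one bit of key.

Hayden, Leung, Shor, and Winter~\cite{HaydenLSW04} discovered that
$n + \log n + 2s + O(1)$ bits suffice for error $2^{-s}$. Their scheme
uses random unitary operators; see also Aubrun~\cite{Aubrun09}. Ambainis
and Smith~\cite{AmbainisS04} gave the first polynomial-time schemes, one
of which has $n+2s$ bits of key and $2n$ extra bits of ciphertext.
Dickinson and Nayak~\cite{DickinsonN06} give the bound $n+2s+O(1)$ without
ancilla, and conjecture that it is optimal in that setting. Later work
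treats messages of high min-entropy~\cite{DesrosiersD10} and reduces the
running time~\cite{TemelS22}, and retains the term $2s$. None of these
bounds improves on the one-time pad once $s \geq n/2$.

Our main result, Theorem~\ref{thm-main}, replaces $2s$ by $(1+o(1))s$. For
all $1 \leq s \leq n$, it gives a polynomial-time scheme with
\[
n + s + O\!\left(1 + s\,\frac{\log\log n}{\log n}\right)
\]
bits of key. For every fixed $\gamma > 0$, it also gives one with
$n + (1+\gamma)s + O(1)$ bits of key and $O(n)$ qubits of ciphertext.
Encryption merely permutes the computational basis of message and ancilla
and changes some signs. In Theorem~\ref{thm-short} we shrink the ancilla
to $O((s+\log n)\log n)$ qubits, with $n+(1+o(1))s+O(1)$ bits of key.
Theorems~\ref{thm-memory} and~\ref{thm-ppt} cover eavesdroppers with
limited entanglement. We have not tried to optimize the constants, which
are large.

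The earlier analyses control the trace norm through the Frobenius norm or
the operator norm, and $t$ bits of key beyond the first $n$ then yield an
error of about $2^{-t/2}$. We use a different mechanism. Its prototype is
the Werner--Holevo channel
$\rho \mapsto (\identity - \rho^\transp)/(d-1)$ in dimension
$d$~\cite{WernerH02}, which differs from a constant map by a small
multiple of transposition. We construct a gadget, based on a pairing of
multisets, that consumes one bit of key, transposes the coherences between
$m$ symbols, and at least halves them. The gadget needs about $2m$
ancillary qubits, so applying it directly to the $2^n$ basis states would
take exponential space. We therefore hash the message into $t$ symbols
from a small alphabet and apply one gadget to each. Terms in which few
hash values collide are bounded by means of the transposition. The others
are rare enough for a Frobenius norm estimate in the manner of
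Ref.~\cite{AmbainisS04}. The idea of replacing one exponentially large
algebraic system by a tensor product of small ones, and treating
coincidences separately, appears in a different form in the work of
Hrube\v{s} on sums of squares~\cite{Hrubes24}.

The lower bounds in Refs.~\cite{DickinsonN06,KawachiP08} that are not
specific to Pauli operators give roughly $n$ bits, and do not grow as the
error decreases. To measure our construction against all schemes, we show
in Section~\ref{sec-lower} that $n+s-8$ bits are necessary for
$7 \leq s \leq n$. Thus at error $2^{-\alpha n}$, with $0<\alpha\leq 1$,
the optimal rate of $1+\alpha$ key bits per qubit is attained in
polynomial time. Our schemes rely on the ancilla, and do not bear on the
conjecture of Dickinson and Nayak for schemes without one. We also leave
open whether $n+s+O(1)$ bits suffice in polynomial time when $s$ grows
faster than $\log n$.

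\section{Efficient approximate encryption}
\label{sec-scheme}

We write $[m] = \{1,\ldots,m\}$, and use the words quantum operation and
channel for a completely positive trace preserving map. Transposes are
taken in the computational basis.

\begin{theorem}
\label{thm-main}
Let $n,s \geq 1$ and $\ell \geq 16$ be integers, and let
$\delta = (5+\log \ell)/\ell$. There is a scheme for $n$ qubits with error
$2^{-s}$ whose key is a uniformly random string of
\[
n + \left\lceil \frac{s+2}{1-\delta} \right\rceil
\]
bits. It has the form $E_k(\rho) = U_k(\rho\otimes\omega)U_k^\dagger$,
where $\omega$ is the completely mixed state on $5n+O(2^\ell s)$ qubits.
The state $\sigma$ in Equation~(\ref{eqn-security}) is completely mixed.
Given $k$, the unitary operators $U_k$ and $U_k^\dagger$ can be
implemented exactly in time polynomial in $n$, $s$, and $2^\ell$.
\end{theorem}

The two bounds quoted in the introduction follow by taking
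$\ell = \max\{16,\lceil\log n\rceil\}$, and by taking $\ell$ to be a
large constant.

We begin with the gadget. Let $m = 2^{\ell+1}$. Let $\cM_j$ be the set of
multisets of size $j$ over $[m]$, i.e., of vectors of $m$ non-negative
integers with sum $j$. The $i$-th unit vector is denoted by $e_i$.

\begin{lemma}
\label{lem-pairing}
The set $\cM_{m-1}$ can be partitioned into pairs so that the supports of
the two members of each pair are complementary subsets of $[m]$. The
partner of a multiset is computable in time polynomial in $m$.
\end{lemma}
\begin{proof}
Let $v \in \cM_{m-1}$ have support $S$. Its non-zero entries, in order,
are $|S|$ positive integers with sum $m-1$. Their $|S|-1$ proper partial
sums form a set $T \subseteq [m-2]$. The map $v \mapsto (S,T)$ is a
bijection from $\cM_{m-1}$ to the pairs with $S \subseteq [m]$,
$T \subseteq [m-2]$, and $|S| = |T|+1$. The involution
$(S,T) \mapsto ([m]\setminus S,\; [m-2]\setminus T)$ preserves the last
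condition, and defines the pairing.
\end{proof}

For $u \in \cM_{m-2}$, let $v^0(u) = u+e_1$, and let $v^1(u)$ be its
partner. Each $i \in [m]$ lies in the support of exactly one of the two.
Let $g_i(u) \in \{0,1\}$ be the index of that one, and define
\[
\pi_i(u) \;=\; v^{g_i(u)}(u) - e_i .
\]
Every pair has exactly one member containing $1$, so it equals
$\{v^0(u),v^1(u)\}$ for exactly one $u$. Hence $v^{g_i(u)}(u)$ runs once
through the multisets in $\cM_{m-1}$ that contain $i$, and $\pi_i$ is a
permutation of $\cM_{m-2}$.

The ancilla of the gadget has an orthonormal basis indexed by $\cM_{m-2}$.
Let $\mu = |\cM_{m-2}| = \binom{2m-3}{m-1}$ be its dimension, let
$\tau = \identity/\mu$, and let
\[
\theta \;=\; \frac{|\cM_{m-3}|}{\mu} \;=\; \frac{m-2}{2m-3}
\;<\; \frac12 .
\]
Define a linear map $\Phi$ on $m \times m$ matrices by
\[
\Phi(\ketbra{i}{j}) \;=\; \frac{1}{|\cM_{m-3}|}
\sum_{w \in \cM_{m-3}} \ketbra{w+e_i}{w+e_j} .
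\]
It is a channel, since it is a mixture of the isometries
$\ket{i} \mapsto \ket{w+e_i}$. The reversal of $i$ and $j$ in the next
lemma is the property on which the scheme rests.

\begin{lemma}
\label{lem-gadget}
For independent, uniformly random $u \in \cM_{m-2}$ and $b \in \{0,1\}$,
let
\[
G(i,j) \;=\; \expct_{u,b}\; (-1)^{b(g_i(u)+g_j(u))}\,
\ketbra{\pi_i(u)}{\pi_j(u)} .
\]
Then $G(i,i) = \tau$, and $G(i,j) = \theta\,\Phi(\ketbra{j}{i})$ for
$i \neq j$.
\end{lemma}
\begin{proof}
The first claim holds because $\pi_i$ is a permutation. For $i \neq j$,
the average over $b$ retains the $u$ with $g_i(u) = g_j(u)$. These are in
bijection with the $v \in \cM_{m-1}$ that contain both $i$ and $j$, i.e.,
with the multisets $v = w+e_i+e_j$ for $w \in \cM_{m-3}$. For such $u$ we
have $\pi_i(u) = w+e_j$ and $\pi_j(u) = w+e_i$. So
$G(i,j) = \mu^{-1}\sum_w \ketbra{w+e_j}{w+e_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
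Let $t = \lceil (s+2)/(1-\delta) \rceil$. Since $\delta \leq 9/16$, we
have $t = O(s)$. We first use ancillary registers of dimension $\mu$, and
convert them to qubits at the end.

\medskip\noindent\emph{The scheme.}
The key is $k = (h,b) \in \{0,1\}^n \times \{0,1\}^t$. The ancilla holds
three independent, uniformly random classical values.
\begin{itemize}
\item A tuple $u = (u_1,\ldots,u_t) \in \cM_{m-2}^{\,t}$.
\item A Toeplitz matrix $C$ over $\mathrm{GF}(2)$ with $t\log m$ rows and
$n$ columns. We read $Cx$ as a tuple
$(c_1(x),\ldots,c_t(x)) \in [m]^t$. For $x \neq y$, the vector
$C(x\oplus y)$ is uniformly distributed. So for every $B \subseteq [t]$,
\begin{equation}
\label{eqn-hash}
\Pr\nolimits_C\,[\,c_a(x) = c_a(y) \text{ for all } a \in B\,]
\;=\; m^{-|B|} .
\end{equation}
\item A polynomial of degree at most three over $\mathrm{GF}(2^n)$. Let
$f(x)$ be the first bit of its value at $x$. The bits $f(x)$ are uniform
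and four-wise independent.
\end{itemize}
The operator $U_k$ leaves the registers holding $C$ and $f$ unchanged.
Controlled on them, it maps
\[
\ket{x} \otimes \bigotimes_{a=1}^t \ket{u_a}
\;\longmapsto\;
(-1)^{f(x)}\, \ket{x\oplus h} \otimes \bigotimes_{a=1}^t
(-1)^{b_a\, g_{c_a(x)}(u_a)}\, \ket{\pi_{c_a(x)}(u_a)} .
\]
This is a permutation of the basis up to signs: given $h$, the image
determines $x$, and then each $u_a$. Alice sends all the registers. Bob
recovers the message exactly by applying $U_k^\dagger$ and discarding the
ancilla.

\medskip\noindent\emph{The state seen by the eavesdropper.}
Let $P$ be the channel that adds a uniformly random string $h$, so that
$P(\ketbra{x}{y}) = 2^{-n}\sum_h \ketbra{x\oplus h}{y\oplus h}$.
Replacing $h$ by $h \oplus x \oplus y$ shows that
\begin{equation}
\label{eqn-pad}
P(\ketbra{x}{y}) \;=\; P(\ketbra{y}{x}) .
\end{equation}
Let $\rho_f$ be the state with entries $(-1)^{f(x)+f(y)}\rho_{xy}$.
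Conditioned on $C$ and $f$, and averaged over the key, the rest of the
ciphertext is $R_C(\rho_f)$, where
\[
R_C(\ketbra{x}{y}) \;=\; P(\ketbra{x}{y}) \otimes
\bigotimes_{a=1}^t G(c_a(x),c_a(y)) .
\]
By Lemma~\ref{lem-gadget}, $R_C(\density{x})$ is completely mixed for
every $x$. Let $Z_f$ be $\rho_f$ with its diagonal set to zero. It is a
difference of two states, so $\norm{Z_f}_1 \leq 2$. The ciphertext is
block diagonal in $C$ and $f$, and its distance from the completely mixed
state is
\[
\eta \;=\; \expct_{C,f} \norm{R_C(Z_f)}_1 .
\]

For all $i,j \in [m]$, let $L(i,j) = \theta\,\Phi(\ketbra{j}{i})$. Let
$H(i,i) = \tau - L(i,i)$, and $H(i,j) = 0$ for $i \neq j$.
Lemma~\ref{lem-gadget} says that $G = L+H$. Expanding the tensor product
gives $R_C = \sum_{B \subseteq [t]} R_{C,B}$, where
\begin{equation}
\label{eqn-expansion}
R_{C,B}(\ketbra{x}{y}) = P(\ketbra{x}{y}) \otimes
\bigotimes_{a \in B} H(c_a(x),c_a(y)) \otimes
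\bigotimes_{a \notin B} L(c_a(x),c_a(y)) .
\end{equation}
Here and below, the factor with index $a$ acts on the $a$-th register.
Note that this operator vanishes unless $c_a(x) = c_a(y)$ for all
$a \in B$. We bound $R_{C,B}(Z_f)$ in two ways.

\medskip\noindent\emph{A bound for small sets $B$.}
For $A \subseteq B$, let $\Psi_{A,B}$ be the following channel. Apply the
isometry
\[
\ket{x} \;\mapsto\; \ket{x} \otimes \ket{(c_a(x))_{a \notin A}}
\otimes \ket{(c_a(x))_{a \in B}},
\]
and discard the last factor. Then apply $P$ to the first factor, apply
$\Phi$ to each symbol in the second, and prepare $\tau$ in each register
$a \in A$. Substituting the definitions of $H$ and $L$ in
Equation~(\ref{eqn-expansion}), and using Equation~(\ref{eqn-pad}), we get
\begin{equation}
\label{eqn-transpose}
R_{C,B}(Z) \;=\; \sum_{A \subseteq B} (-1)^{|B \setminus A|}\,
\theta^{\,t-|A|}\; \Psi_{A,B}(Z^\transp)
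\end{equation}
for $Z = \ketbra{x}{y}$, and hence for all $Z$. Transposition preserves
the trace norm, and channels do not increase it. Moreover
\[
\sum_{A \subseteq B} \theta^{\,t-|A|}
\;=\; \theta^{\,t-|B|}(1+\theta)^{|B|} \;\leq\; 2^{-t}\,3^{|B|} .
\]
Therefore, for all $C$ and $f$,
\begin{equation}
\label{eqn-first}
\norm{R_{C,B}(Z_f)}_1 \;\leq\; 2\cdot 2^{-t}\, 3^{|B|} .
\end{equation}

\medskip\noindent\emph{A bound for large sets $B$.}
For an operator $W$ on a space of dimension $N$, let
$\norm{W}_* = (N \trace W^\dagger W)^{1/2}$. This norm comes from an inner
product, is multiplicative under tensor products, and satisfies
$\norm{W}_1 \leq \norm{W}_*$.

The operator $2^n P(\ketbra{x}{y})$ is a permutation matrix. The operator
$\mu L(i,j)$ is a partial isometry of rank $\theta\mu$. The operator
$\mu H(i,i)$ is the projection onto the multisets that do not contain $i$.
So
\[
\norm{P(\ketbra{x}{y})}_*^2 = 1, \qquad
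\norm{L(i,j)}_*^2 = \theta, \qquad \norm{H(i,i)}_*^2 \leq 1 .
\]
Write $W_{xy} = R_{C,B}(\ketbra{x}{y})$. For $x \neq y$,
Equation~(\ref{eqn-hash}) gives
\[
\expct_C \norm{W_{xy}}_*^2 \;\leq\; \theta^{\,t-|B|}\, m^{-|B|}
\;\leq\; 2^{-t}\, 2^{-\ell|B|} .
\]
By four-wise independence, the random signs $(-1)^{f(x)+f(y)}$, indexed by
unordered pairs of distinct strings, are orthonormal. Thus
\[
\expct_f \norm{R_{C,B}(Z_f)}_*^2
\;=\; \sum_{x<y} \norm{\rho_{xy}W_{xy} + \rho_{yx}W_{yx}}_*^2
\;\leq\; 2\sum_{x \neq y} |\rho_{xy}|^2 \norm{W_{xy}}_*^2 .
\]
Since $\sum_{x,y}|\rho_{xy}|^2 \leq 1$, the Cauchy--Schwarz inequality
yields
\begin{equation}
\label{eqn-second}
\expct_{C,f} \norm{R_{C,B}(Z_f)}_1
\;\leq\; 2\cdot 2^{-t/2}\, 2^{-\ell|B|/2} .
\end{equation}

\medskip\noindent\emph{Combining the bounds.}
Let $\beta = (\log\ell)/\ell \leq 1/4$. The geometric mean of the
bounds~(\ref{eqn-first}) and~(\ref{eqn-second}), with weights $1-2\beta$
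and $2\beta$, gives
\[
\expct_{C,f} \norm{R_{C,B}(Z_f)}_1
\;\leq\; 2\cdot 2^{-(1-\beta)t} \left(3\cdot 2^{-\beta\ell}\right)^{|B|}
\;=\; 2\cdot 2^{-(1-\beta)t}\, (3/\ell)^{|B|} .
\]
We sum over $B$ and use $\log(1+3/\ell) \leq 5/\ell$ to conclude that
\[
\eta \;\leq\; 2\cdot 2^{-(1-\beta)t}\,(1+3/\ell)^t
\;\leq\; 2\cdot 2^{-(1-\delta)t} \;\leq\; 2^{-s-1} .
\]

\medskip\noindent\emph{Implementation.}
Replace the registers for $u$ by $q = \lceil t\log\mu \rceil + s + 2$
completely mixed qubits, holding an integer $z < 2^q$. Let
$Q = \lfloor 2^q/\mu^t \rfloor$. If $z < Q\mu^t$, regard $z$ as a tuple
$u$ together with a quotient in $\{0,\ldots,Q-1\}$, act as above, and
leave the quotient alone. For the remaining values of $z$, let $U_k$ act
as the identity. These values have total probability at most $2^{-s-2}$,
both in the ciphertext and in the completely mixed state. So the error is
at most $\eta + 2\cdot 2^{-s-2} \leq 2^{-s}$.

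The matrix $C$ takes $n + t\log m - 1$ bits, the polynomial takes $4n$
bits, and $\mu \leq 2^{2m}$. This gives the stated size of the ancilla.
Multisets can be converted to and from their lexicographic ranks in time
polynomial in $m$, and a representation of $\mathrm{GF}(2^n)$ can be found
in deterministic polynomial time~\cite{Shoup90}. Hence the permutation
underlying $U_k$, its inverse, and the sign are all classically computable
in time polynomial in $n,s,m$. Reversible computation~\cite{Bennett73}
then implements $U_k$ and $U_k^\dagger$ exactly with NOT, Toffoli, and $Z$
gates, using work qubits that are returned to zero.
\end{proof}

When the error is only inverse polynomial, the loss due to collisions can
be avoided. Take $t = s+3$ and $\ell = 3t$ in the construction. Use
Equation~(\ref{eqn-first}) for the empty set and
Equation~(\ref{eqn-second}) for all other sets; both hold for every
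$\ell \geq 1$. Then
\[
\eta \;\leq\; 2\cdot 2^{-t} + 2\cdot 2^{-t/2}
\left((1+2^{-3t/2})^t - 1\right) \;\leq\; 4\cdot 2^{-t} \;=\; 2^{-s-1}.
\]
So $n+s+3$ bits suffice, in time polynomial in $n$ and $1/\epsilon$.

\section{Short ciphertexts and entangled eavesdroppers}
\label{sec-extensions}

The ancilla in Theorem~\ref{thm-main} is longer than the message. We can
shorten it by applying the scheme to a few of the qubits only. Below,
$o(1)$ denotes a quantity that depends on $n$ alone and tends to zero.

\begin{theorem}
\label{thm-short}
For integers $n \geq 2$ and $1 \leq s \leq n$, there is a polynomial-time
scheme for $n$ qubits with exact decryption, error $2^{-s}$, and
$n+(1+o(1))s+O(1)$ bits of key. It applies a unitary operation to the
message and $O((s+\log n)\log n)$ completely mixed qubits.
\end{theorem}
\begin{proof}
We use the explicit uncertainty relation of Fawzi, Hayden, and
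Sen~\cite[Section~2]{FawziHS13}, in the version optimized for message
length. There is a constant $c>0$ such that for $2^{-cn} < \zeta < 1$,
there are an integer $n' = O(\log(n/\zeta)\log n)$ and a family of
$2^{O(\log(n/\zeta)\log n)}$ unitary operators $F_j$ on $n$ qubits, with
the following properties. Given $j$, the operator $F_j$ can be implemented
in polynomial time. For every pure state $\rho$, let $p_j$ be the
distribution obtained by measuring the first $n-n'$ qubits of
$F_j \rho F_j^\dagger$ in the computational basis. Then the average over
$j$ of the $\ell_1$ distance of $p_j$ from uniform is at most $\zeta$. By
convexity, the same holds for mixed states.

Take $\zeta = 2^{-s-2}$ and
$\ell = \max\{16, \lceil\log\log n\rceil\}$. Then $2^\ell = O(\log n)$ and
$\delta = o(1)$. If $s+2 \geq cn$ or $n' \geq n$, then
$n = O((s+\log n)\log n)$, and Theorem~\ref{thm-main} already gives the
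claim.

Otherwise, Alice picks $j$ uniformly at random, includes it in the
ciphertext, and applies $F_j$. She uses $n-n'$ bits of key to apply a
random product of $Z$ gates to the first $n-n'$ qubits. To the
eavesdropper, the state is now
$\sum_z p_j(z)\density{z}\otimes\rho_{j,z}$, for some $n'$-qubit states
$\rho_{j,z}$. Alice encrypts the last $n'$ qubits with independent key
bits as in Theorem~\ref{thm-main}, with error $\zeta$. This takes every
$\rho_{j,z}$ to within $\zeta$ of the completely mixed state. So the whole
ciphertext is within $2\zeta$ of being completely mixed. We store $j$ in
qubits in the way we stored $u$, which adds at most $2\zeta$ to the error.
The key has $n + \lceil (s+4)/(1-\delta) \rceil$ bits, and the ancilla has
the stated size.
\end{proof}

Suppose now that the eavesdropper holds a system $\mathsf E$ which may be
entangled with the message. For a joint state $\rho$, the error is then
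$\norm{(R\otimes\id)(\rho) - \sigma\otimes\rho_{\mathsf E}}_1$. If
$\mathsf E$ has $e$ qubits, the schemes of Desrosiers and
Dupuis~\cite{DesrosiersD10} achieve error $2^{-s}$ with $n+e+2s$ bits of
key. Our improvement carries over by a standard inequality.

\begin{theorem}
\label{thm-memory}
For integers $s \geq 1$ and $e \geq 0$ with $s+e < n$, there is a
polynomial-time scheme for $n$ qubits with exact decryption and
$n+(1+o(1))(e+s)+O(1)$ bits of key, whose error is at most $2^{-s}$
whenever $\mathsf E$ has at most $e$ qubits.
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm-short} with error $\zeta = 2^{-s-e-1}$, and let
$\Delta(Z) = R(Z) - \sigma\trace Z$. Splitting $Z$ into Hermitian and
anti-Hermitian parts shows that
$\norm{\Delta(Z)}_1 \leq 2\zeta\norm{Z}_1$. If $\rho$ is pure, with
Schmidt coefficients $\sqrt{\lambda_i}$, the triangle inequality gives
\[
\norm{(\Delta\otimes\id)(\rho)}_1
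\;\leq\; 2\zeta \Big(\sum_i \sqrt{\lambda_i}\Big)^2
\;\leq\; 2\zeta\cdot 2^e \;=\; 2^{-s} .
\]
The claim for mixed states follows by convexity.
\end{proof}

A variant of the scheme makes no assumption on the size of $\mathsf E$.
Let $\rho^\Gamma$ denote the partial transpose of $\rho$ on its first
factor. The norm $\|\rho^\Gamma\|_1$ is at least $1$, with equality for
every state with positive partial transpose.

\begin{theorem}
\label{thm-ppt}
For integers $n \geq 4$ and $1 \leq s \leq n$, there is a polynomial-time
scheme for $n$ qubits with exact decryption and
$n+s+O(n\log\log n/\log n)$ bits of key such that, for every
finite-dimensional $\mathsf E$ and every joint state $\rho$,
\[
\norm{(R\otimes\id)(\rho) - \sigma\otimes\rho_{\mathsf E}}_1
\;\leq\; 2^{-s}\, \|\rho^\Gamma\|_1 .
\]
\end{theorem}
\begin{proof}
Let $\nu = \max\{10, \lceil\log 9n\rceil\}$, let $m = 2^\nu$, and let
\[
t \;=\; \left\lceil \frac{s+2+(n/\nu)\log\nu}{1-5/\nu} \right\rceil
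\;\leq\; 9n \;\leq\; m .
\]
In the construction of Theorem~\ref{thm-main}, omit $f$ and replace the
random matrix $C$ by a fixed Reed--Solomon code. That is, regard $x$ as a
polynomial of degree less than $\lceil n/\nu \rceil$ over
$\mathrm{GF}(m)$, and let $c_1(x),\ldots,c_t(x)$ be its values at $t$
distinct points. Distinct strings agree in fewer than $n/\nu$ positions.
So $R_{C,B}(\ketbra{x}{y}) = 0$ when $x \neq y$ and $|B| \geq n/\nu$.

View $\rho$ as a matrix of blocks indexed by the basis states of the
message. Its diagonal blocks contribute exactly
$\sigma\otimes\rho_{\mathsf E}$ to the output. Let $Z$ be the off-diagonal
part. Since $Z^\Gamma$ is the off-diagonal part of $\rho^\Gamma$, we have
$\|Z^\Gamma\|_1 \leq 2\|\rho^\Gamma\|_1$. We tensor
Equation~(\ref{eqn-transpose}) with the identity map on $\mathsf E$, and
find that the error is at most $\|\rho^\Gamma\|_1$ times
\[
2\cdot 2^{-t} \sum_{j < n/\nu} \binom{t}{j} 3^j
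\;\leq\; 2\cdot 2^{-t}\, \nu^{n/\nu}\, (1+3/\nu)^t \;\leq\; 2^{-s-1} .
\]
The conversion of the ancilla to qubits adds at most $2^{-s-1}$.
\end{proof}

\section{Optimality of the key rate}
\label{sec-lower}

The ancilla in our schemes is small, completely mixed, and independent of
the key. We now show that lifting these restrictions, and allowing
unlimited computation, does not improve the rate. We use the
characterization of Nayak and Sen~\cite[Theorem~2.1]{NayakS07}: an
invertible quantum operation between finite-dimensional spaces has the
form $\rho \mapsto V(\rho\otimes\omega)V^\dagger$, for a state $\omega$
and an isometry $V$.

\begin{theorem}
\label{thm-lower}
Let $\{p_k,E_k\}$ be a distribution over $K$ invertible quantum operations
from states on $\complex^d$ to states on $\complex^D$. Suppose that its
error is at most $\epsilon$, where $0<\epsilon \leq 2^{-7}$, for all joint
states of the message and a system of dimension $r \geq 1$. Then
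\[
K \;\geq\; \min\left\{ \frac{d^2}{4},\; \frac{dr}{256\,\epsilon} \right\}.
\]
\end{theorem}

The proof starts from a test that recognizes an encrypted half of a
maximally entangled state. We compress the test to a reference system of
dimension $r$ with a Gaussian matrix, and then truncate its spectrum. The
truncation step is borrowed from the proof of the non-commutative
Khintchine inequality by Haagerup and Musat~\cite{HaagerupM07}.

\medskip
\begin{proof}
Assume that $K \leq d^2/4$, and let $\kappa = K/d$. We may take
$\sigma = R(\identity/d)$, at the price of increasing the error to
$2\epsilon$. For operators on $\complex^d\otimes\complex^D$, let
$\trace_1$ be the partial trace over the first factor. The maps
$Z \mapsto (\trace Z)\identity \pm Z^\transp$ are completely positive,
since their Choi matrices are the identity plus or minus the swap. Hence
\begin{equation}
\label{eqn-pt}
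\|M^\Gamma\|_\infty \;\leq\; \norm{\trace_1 M}_\infty
\qquad \text{for } M \geq 0 .
\end{equation}

\medskip\noindent\emph{The test.}
Let $\phi = d^{-1}\sum_{i,j}\ketbra{ii}{jj}$, and consider the states
$J = (\id\otimes R)(\phi)$ and $J_0 = (\identity/d)\otimes\sigma$. Both
have $\sigma$ as their second marginal. Write
$E_k(\rho) = V_k(\rho\otimes\omega_k)V_k^\dagger$. The state
$(\id\otimes E_k)(\phi)$ is supported on the range of the projection
\[
\Pi_k \;=\; (\identity\otimes V_k)(\phi\otimes\identity)
(\identity\otimes V_k)^\dagger ,
\]
and $\trace_1\Pi_k = V_kV_k^\dagger/d \leq \identity/d$. Let
$\Pi = \sum_k \Pi_k$ and $S = \Pi(\identity+\Pi)^{-1}$. Then
$0 \leq S \leq \identity$ and $S \leq \Pi$, so
$\trace_1 S^2 \leq \trace_1 S \leq \kappa\identity$. The function
$z/(1+z)$ is operator monotone, so $S \geq \Pi_k/2$ for every $k$.
Consequently
\begin{equation}
\label{eqn-gap}
\trace S(J-J_0) \;\geq\; \frac12 - \frac{K}{d^2} \;\geq\; \frac14 .
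\end{equation}

\medskip\noindent\emph{Compression.}
Let $g$ be a $d\times r$ matrix of independent standard complex Gaussian
variables. For an operator $M$, let
$M[g] = (g^\dagger\otimes\identity)M(g\otimes\identity)$. Its mean is
$\identity_r\otimes\trace_1 M$. Let $M^\circ$ be $M[g]$ minus this mean.
In the Wick expansion of a product of such centered operators, no factor
is paired with itself. This leaves one pairing for two factors, and the
two cyclic pairings for three factors. They give
\begin{align}
\expct\, M_1^\circ M_2^\circ
 &= r\, \identity_r\otimes\trace_1(M_1M_2), \label{eqn-wick2}\\
\expct \trace M_1^\circ M_2^\circ M_3^\circ
 &= r^3 \trace(M_1M_2M_3) + r \trace(M_1^\Gamma M_2^\Gamma M_3^\Gamma).
 \label{eqn-wick3}
\end{align}

Let $X = S^\circ$ and $Y = (J-J_0)[g] = (J-J_0)^\circ$. By
Equations~(\ref{eqn-gap}) and~(\ref{eqn-wick2}),
$\expct\trace XY \geq r^2/4$. For the vector
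$\ket{\psi} = \sum_{i,a}\bar g_{ia}\ket{a}\ket{i}$, whose marginal on the
first factor is $g^\dagger g$, we have
\[
d\,Y \;=\; (\id\otimes R)(\density{\psi}) - g^\dagger g\otimes\sigma .
\]
The squared length of $\ket{\psi}$ has mean $dr$. So the security of the
scheme implies that $\expct\norm{Y}_1 \leq 2\epsilon r$.

Let $M$ be either of the states $J, J_0$. Equations~(\ref{eqn-wick2})
and~(\ref{eqn-wick3}) give
\[
\expct\trace X^2 M[g] \;=\; r^2\trace(\sigma\trace_1 S^2)
+ r^3\trace(S^2M) + r\trace\big((S^\Gamma)^2 M^\Gamma\big).
\]
The first trace on the right is at most $\kappa$, and the second is at
most $1$. The third equals $\trace\big(((S^\Gamma)^2)^\Gamma M\big)$. It
is at most $\kappa$ by Equation~(\ref{eqn-pt}), because
$(S^\Gamma)^2 \geq 0$ and $\trace_1 (S^\Gamma)^2 = \trace_1 S^2$. Thus
\[
\expct\trace X^2 M[g] \;\leq\; r^2(2\kappa+r) .
\]

\medskip\noindent\emph{Truncation.}
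Let $\lambda = r/(16\epsilon)$. Write $X = X'+X''$, where $X'$ is obtained
by clipping the eigenvalues of $X$ to $[-\lambda,\lambda]$. Since
$|z|-\lambda \leq z^2/(4\lambda)$ for all real $z$, we have
$|X''| \leq X^2/(4\lambda)$. The operators $J[g]$ and $J_0[g]$ are
positive semi-definite, so
\[
\frac{r^2}{4} \;\leq\; \expct\trace XY
\;\leq\; \lambda\,\expct\norm{Y}_1
 + \frac{\expct\trace X^2(J[g]+J_0[g])}{4\lambda}
\;\leq\; \frac{r^2}{8} + 8\epsilon r(2\kappa+r) .
\]
It follows that $2\kappa/r + 1 \geq 1/(64\epsilon)$. As
$\epsilon \leq 1/128$, we get $\kappa \geq r/(256\epsilon)$.
\end{proof}

With $d = 2^n$, $r = 2^e$, and $\epsilon = 2^{-s}$, where $s \geq 7$ and
$s+e \leq n$, the key must have at least $n+e+s-8$ bits. In this range,
the number of key bits beyond the first $n$ in Theorems~\ref{thm-short}
and~\ref{thm-memory} is therefore optimal up to a factor $1+o(1)$ and an
additive constant.

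\begin{thebibliography}{99}

\bibitem{AmbainisMTW00}
A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf.
Private quantum channels.
In \emph{Proc.\ 41st IEEE FOCS}, pages 547--553, 2000.

\bibitem{AmbainisS04}
A.~Ambainis and A.~Smith.
Small pseudo-random families of matrices: Derandomizing approximate
quantum encryption.
In \emph{Proc.\ RANDOM}, 2004. arXiv:quant-ph/0404075.

\bibitem{Aubrun09}
G.~Aubrun.
On almost randomizing channels with a short Kraus decomposition.
\emph{Communications in Mathematical Physics}, 288:1103--1116, 2009.

\bibitem{Bennett73}
C.~H. Bennett.
Logical reversibility of computation.
\emph{IBM Journal of Research and Development}, 17:525--532, 1973.

\bibitem{BoykinR03}
P.~O. Boykin and V.~Roychowdhury.
Optimal encryption of quantum bits.
\emph{Physical Review A}, 67:042317, 2003.

\bibitem{DesrosiersD10}
S.~P. Desrosiers and F.~Dupuis.
Quantum entropic security and approximate quantum encryption.
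\emph{IEEE Transactions on Information Theory}, 56(7), 2010.
arXiv:0707.0691.

\bibitem{DickinsonN06}
P.~A. Dickinson and A.~Nayak.
Approximate randomization of quantum states with fewer bits of key.
arXiv:quant-ph/0611033, 2006.

\bibitem{FawziHS13}
O.~Fawzi, P.~Hayden, and P.~Sen.
From low-distortion norm embeddings to explicit uncertainty relations and
efficient information locking.
\emph{Journal of the ACM}, 60(6), Article~44, 2013. arXiv:1010.3007.

\bibitem{HaagerupM07}
U.~Haagerup and M.~Musat.
On the best constants in noncommutative Khintchine-type inequalities.
\emph{Journal of Functional Analysis}, 250:588--624, 2007.

\bibitem{HaydenLSW04}
P.~Hayden, D.~Leung, P.~W. Shor, and A.~Winter.
Randomizing quantum states: Constructions and applications.
\emph{Communications in Mathematical Physics}, 250:371--391, 2004.

\bibitem{Hrubes24}
P.~Hrube\v{s}.
A subquadratic upper bound on sum-of-squares composition formulas.
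In \emph{Proc.\ 39th Computational Complexity Conference}, 2024.

\bibitem{KawachiP08}
A.~Kawachi and C.~Portmann.
On the power of quantum encryption keys.
arXiv:0808.2869, 2008.

\bibitem{NayakS07}
A.~Nayak and P.~Sen.
Invertible quantum operations and perfect encryption of quantum states.
\emph{Quantum Information and Computation}, 7:103--110, 2007.
arXiv:quant-ph/0605041.

\bibitem{Shoup90}
V.~Shoup.
New algorithms for finding irreducible polynomials over finite fields.
\emph{Mathematics of Computation}, 54:435--447, 1990.

\bibitem{TemelS22}
M.~H. Temel and B.~\v{S}kori\'{c}.
Entropically secure encryption with faster key expansion.
arXiv:2201.00188, 2022.

\bibitem{WernerH02}
R.~F. Werner and A.~S. Holevo.
Counterexample to an additivity conjecture for output purity of quantum
channels.
\emph{Journal of Mathematical Physics}, 43:4353--4357, 2002.

\end{thebibliography}

\end{document}
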